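# Global $\mathcal H_2$ Approximation of Bilinear Quadratic Output Systems by Models of Prescribed Decay: Sharp Truncation Index and Dimension-Free Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a bilinear system with quadratic outputs is needed to find a reduced model of order $r$ whose $\mathcal H_2$ error is within a factor $1+\varepsilon$ of the global minimum. Among reduced models whose Volterra series decay at a prescribed rate $a\in(0,1)$, minimizing the truncated $\mathcal H_2$ error achieves this at the truncation index $(2+o(1))\,r\frac{1+a}{1-a}$, for every full system of finite norm. If the index is smaller by a fixed factor, any rule that sees only the truncated system can lose a factor exponential in $r$. We then give a randomized algorithm that compresses the full system by three sweeps of standard Sylvester equations and succeeds with probability $9/10$. If the reduced poles are also confined to a compact subset of the open left half-plane, it preserves the global problem up to a factor $1+\varepsilon$. The number of shifted linear solves is then polynomial in $r$ and $1/\varepsilon$ and independent of the full system. Without constraints on the reduced models, a number linear in $r$ suffices, up to an additive discretization error. The compressed problem is still nonconvex, and we do not solve it.

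## 1. Introduction

A bilinear quadratic output (BQO) system $\mathcal S=(A,B,C,\mathcal N,\mathcal M)$ of order $n$ has the form

$$
\dot x=Ax+\sum_{k=1}^m N_kxu_k+Bu,\qquad x(0)=0,\qquad
y=Cx+\begin{bmatrix}x^TM_1x\\ \vdots\\ x^TM_px\end{bmatrix},
$$

with real matrices, $\mathcal N=[N_1\ \cdots\ N_m]$, $\mathcal M=[M_1\ \cdots\ M_p]$ and $M_j=M_j^T$. Throughout, every system has a stable matrix $A$. In $\mathcal H_2$ optimal model reduction, one seeks a BQO system $\widehat{\mathcal S}$ of order $r\ll n$ that minimizes $\|\mathcal S-\widehat{\mathcal S}\|_{\mathcal H_2}$.

First-order conditions and fixed-point iterations for this problem are given in [3, 4] for bilinear systems and in [2] for BQO systems. They require generalized Sylvester equations. Following the bilinear theory of [5], Faßbender, Gugercin and Peters [1] truncate the Volterra series at an index $K$ and consider $\|\mathcal S^K-\widehat{\mathcal S}^K\|_{\mathcal H_2}$ instead. Each step of their algorithm T-BQO-TSIA solves $2K$ standard Sylvester equations.

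This leaves two questions. First, how large must $K$ be? The triangle inequality used in [1] contains the Volterra tails of both systems, which can be far larger than the optimal error. Second, can a limited number of standard Sylvester equations determine a *globally* near-optimal model? The iteration only aims at approximate stationarity, and it has no convergence guarantee.

We prove the following.

- If a system of order $n$ has Volterra rate at most $a\in(0,1)$ (Definition 3.1), its truncated Gramian has small relative error in every direction once $K$ passes $(1+o(1))\,n\frac{1+a}{1-a}$ (Theorem 4.2).
- For reduced models of order $r$ and rate at most $a$, the index $2r\frac{1+a}{1-a}$ is the asymptotically sharp threshold at which truncated optimality implies untruncated near-optimality (Theorems 4.4 and 4.5).
- With probability $9/10$, a set of $3K$ standard Sylvester equations yields a small stable system that preserves the discretized errors of all models of order $r$ simultaneously (Theorem 5.3).
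- For reduced models with prescribed rate and compact pole region, $O(r\varepsilon^{-2}(r+\log\frac1\varepsilon)^4)$ solves with one shift therefore determine a $(1+\varepsilon)$-optimal model, with the same probability (Theorem 5.4). The full system only needs a finite norm. Corollary 5.5 treats unconstrained reduced models with an additive error.

The closest earlier results are as follows. Realization theory shows that $2r$ exact kernels determine a bilinear system of order $r$ [6]; our threshold is a robust version of this fact. For powers of a single contraction, bounds like Lemma 4.1 are classical [7], and $n\frac{1+a}{1-a}$ is the asymptotic Bernstein constant for rational functions [8]. Applied to a Lyapunov-type operator, such spectral bounds involve the degree of its minimal polynomial, which can be of order $n^2$ [9]. Lemma 4.1 replaces this degree by $n$.

Our algorithm combines the randomized range finder [10] with the randomize-then-orthogonalize scheme for tensor trains [11]. Embedding results related to Lemma 5.2 appear in [12, 13], and $(1+\varepsilon)$-approximation of tensor trains with enlarged ranks appears in [14]. The idea of a cost-preserving sketch comes from matrix approximation [15]. The new point here is that a few Sylvester equations preserve the cost of every time-invariant BQO model of order $r$.

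Sections 2 and 3 collect matrix tools and system theoretical facts. Section 4 determines the truncation index, and Section 5 develops and analyzes the algorithm.

## 2. Preliminaries

For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\le$ is the semidefinite order. For systems, $\|\cdot\|$ is the $\mathcal H_2$ norm.

A map $\Phi$ on symmetric matrices is *completely positive* if it is a sum or an integral of maps $X\mapsto LXL^T$. If its spectral radius is less than $a^2$, then $G=\sum_{i\ge0}a^{-2i}\Phi^i(I)>0$ satisfies $\Phi(G)\le a^2G$. Conversely, any $G>0$ with this property bounds the spectral radius by $a^2$.

The parallel sum of $V,W>0$ is $V:W=(V^{-1}+W^{-1})^{-1}$; see [16]. We need the following known property.

**Proposition 2.1.** *Let $\Phi$ be completely positive and let $V,W,V',W'>0$. If $\Phi(V)\le V'$ and $\Phi(W)\le W'$, then $\Phi(V:W)\le V':W'$.*

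*Proof.* We have $x^T(V:W)x=\min_{y+z=x}(y^TVy+z^TWz)$. Using the splitting $L^Tx=L^Ty+L^Tz$ in each term of $\Phi$ gives $x^T\Phi(V:W)x\le y^TV'y+z^TW'z$. Now minimize over $y+z=x$. ∎

We also use two standard facts. The unit sphere of $\mathbb R^\ell$ contains a net of at most $9^\ell$ points on which $\|S\|\le2\max|x^TSx|$ for every symmetric $S$ [17, Chapter 4]. Moreover, if $\zeta\sim\chi^2_s/s$ and $1\le\nu\le s/4$ is an integer, then

$$
\mathbb E\zeta^{\nu}=\prod_{j=0}^{\nu-1}\Big(1+\frac{2j}s\Big)\le e^{4\nu^2/s},\qquad
\mathbb E\zeta^{-\nu}=\prod_{j=1}^{\nu}\Big(1-\frac{2j}s\Big)^{-1}\le e^{4\nu^2/s}.\tag{1}
$$

## 3. System theoretical preliminaries

### 3.1. Gramians and the $\mathcal H_2$ norm

The Volterra kernels of $\mathcal S$ are built from $\bar P_1=e^{At_1}B$ and $\bar P_{i+1}=e^{At_{i+1}}\mathcal N(I_m\otimes\bar P_i)$. Put

$$
\Lambda(W)=\int_0^\infty e^{At}We^{A^Tt}\,dt,\qquad \Phi(X)=\Lambda\Big(\sum_kN_kXN_k^T\Big).
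$$

The matrices $P_i=\int\bar P_i\bar P_i^T$ satisfy $P_1=\Lambda(BB^T)$ and $P_{i+1}=\Phi(P_i)$. The truncated Gramian is $P^{(K)}=\sum_{i\le K}P_i$, and its limit, if it exists, is the Gramian $P$.

**Definition 3.1.** The *Volterra rate* of $\mathcal S$ is the square root of the spectral radius of $\Phi$. For $0<a<1$, let $\mathfrak R(r,a)$ be the class of BQO systems of order at most $r$ and rate at most $a$. We write $\kappa=\frac{1+a}{1-a}$.

If $\|e^{At}\|\le\beta e^{-\alpha t}$, then $\Phi(I)\le\rho I$ with $\rho=\beta^2\|\mathcal N\|^2/(2\alpha)$, so the rate is at most $\sqrt\rho$. The standing assumption of [1, 2] includes $\rho<1$ for both the full and the reduced system. The difference of two systems in $\mathfrak R(r,a)$ lies in $\mathfrak R(2r,a)$. To see this, apply the criterion of Section 2 with a block diagonal $G$, for every $a'>a$.

Let $\mathbb F=\bigoplus_{i\ge1}L^2(\mathbb R_+^i;\mathbb R^{m^i})$. The kernels of $\mathcal S$ are $C\bar P_i$ and $\operatorname{vec}(M_j)^T(\bar P_i\otimes\bar P_l)$. The $\mathcal H_2$ norm of [2] is their norm in the Hilbert space $(\mathbb F\oplus(\mathbb F\otimes\mathbb F))^p$, and we identify a system with its kernels.

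An orthogonal projector $\mathcal P$ on $\mathbb F$ acts on this space as the orthogonal projector $\mathcal P\oplus(\mathcal P\otimes\mathcal P)$. If $Y_{\mathcal P}$ is the Gram matrix of the projected rows of $[\bar P_1\ \bar P_2\ \cdots]$, then

$$
\|\mathcal P\mathcal S\|^2=\operatorname{tr}(CY_{\mathcal P}C^T)+\sum_j\operatorname{tr}(Y_{\mathcal P}M_jY_{\mathcal P}M_j).\tag{2}
$$

The right-hand side is monotone in $Y_{\mathcal P}\ge0$. The projector $\mathcal P_K$ onto the first $K$ summands of $\mathbb F$ gives $Y_{\mathcal P_K}=P^{(K)}$ and the polynomial system $\mathcal S^K=\mathcal P_K\mathcal S$ of [1]. The latter is defined for every rate.

### 3.2. Standard Sylvester equations

Fix shifts $\sigma_1,\dots,\sigma_q>0$. Let $h_j=\sqrt{2\sigma_j}$, and let $H$ be the lower triangular matrix with $H+H^T+hh^T=0$. The entries of $\varphi(t)=e^{Ht}h$ are the orthonormal Takenaka–Malmquist functions. With $T_j=(A+\sigma_jI)(A-\sigma_jI)^{-1}$, we have

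$$
D_j:=\int_0^\infty\varphi_j(t)e^{At}dt=h_j(\sigma_jI-A)^{-1}T_{j-1}\cdots T_1 .
$$

The matrix $X=\operatorname{Syl}_A(F):=[D_1F\ \cdots\ D_qF]$ solves the standard Sylvester equation

$$
AX+X(H\otimes I)^T+F(h^T\otimes I)=0 .
$$

Computing it takes $q$ shifted linear solves per column of $F$. Telescoping the relation $\Lambda(W)-T_j\Lambda(W)T_j^T=2\sigma_j(\sigma_jI-A)^{-1}W(\sigma_jI-A)^{-T}$ gives the usual ADI identity

$$
XX^T=\Lambda(FF^T)-T\Lambda(FF^T)T^T,\qquad T=T_q\cdots T_1.\tag{3}
$$

Define $\Xi_1=\varphi(t_1)\otimes I_m$ and $\Xi_{i+1}=\varphi(t_{i+1})\otimes I_m\otimes\Xi_i$. The rows of $\Xi_1,\dots,\Xi_K$ are orthonormal in $\mathbb F$. Let $\mathcal P_0\le\mathcal P_K$ be the projector onto their span. The coefficients $R_i=\int\bar P_i\Xi_i^T$ satisfy

$$
F_1=B,\qquad R_i=\operatorname{Syl}_A(F_i),\qquad F_{i+1}=[N_1R_i\ \cdots\ N_mR_i].\tag{4}
$$

With $R=[R_1\ \cdots\ R_K]$, we have $Y_{\mathcal P_0}=RR^T$, and the coordinates of $\mathcal P_0\mathcal S$ form the matrix

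$$
\mathbf K(\mathcal S)=\Theta R,\qquad \Theta=[C^T\ \ M_1R\ \cdots\ M_pR]^T .
$$

Since $R_K$ has $(mq)^K$ columns, these matrices are used only in the analysis.

## 4. The truncation index for $\mathcal H_2$ optimal reduction

### 4.1. Relative accuracy of truncated Gramians

The rate describes only the asymptotic decay of the $P_i$. We must bound how long this decay can be delayed.

**Lemma 4.1.** *Let $\Phi$ be a completely positive map on symmetric $n\times n$ matrices with spectral radius at most $a^2$, where $0<a<1$. Let $P\ge0$ satisfy $\Phi(P)\le P$. Then*

$$
\Phi^K(P)\le b^{2K}\Big(\frac{1-ab}{b-a}\Big)^{2n}P\qquad\text{for all }a<b<1.\tag{5}
$$

*In particular, there is a constant $c_a$, depending only on $a$, such that $\Phi^K(P)\le\vartheta^2P$ whenever $0<\vartheta<1$ and*

$$
K\ge K_a(n,\vartheta):=\kappa n+c_a\big(n^{1/3}\log^{2/3}(1/\vartheta)+\log(1/\vartheta)\big).
$$

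*Proof.* Since $\Phi(P)\le P$, the symmetric matrices supported on the range of $P$ form an invariant subspace. Restricting to it, we may assume $P>0$. This can only lower $n$ and hence the bound, because $1-ab>b-a$. By continuity in $a$, we may also assume that there is a $G>0$ with $\Phi(G)\le a^2G$. After a congruence, $P=I$ and $G$ is diagonal.

Set $\lambda=\frac{1-ab}{b-a}$, so that $\frac{1+a\lambda}{a+\lambda}=b$, and define

$$
f(v,w)=v+(\lambda^2-1)(v:w)=v\,\frac{v+\lambda^2w}{v+w}\qquad(v,w>0).
$$

This function is homogeneous of degree one, increases in both arguments, and satisfies $v\le f(v,w)\le\lambda^2v$. For $w=v/(a\lambda)$,

$$
f(v,w)=\lambda v\,\frac{a+\lambda}{1+a\lambda},\qquad f(v,a^2w)=\lambda v\,\frac{1+a\lambda}{a+\lambda}=b^2f(v,w).\tag{6}
$$

We construct positive diagonal matrices $V_i,V_i'$ for $i=0,\dots,n$ such that

$$
I\le V_i\le\lambda^{2i}I,\qquad \Phi(V_i)\le V_i'\le V_i,\qquad (V_i')_{jj}\le b^2(V_i)_{jj}\quad(j\le i).
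$$

Start with $V_0=V_0'=I$. In step $i$, choose $t>0$ with $tG_{ii}=(V_{i-1})_{ii}/(a\lambda)$. Applying $f$ to the diagonal entries, put

$$
V_i=f(V_{i-1},tG),\qquad V_i'=f(V_{i-1}',a^2tG).
$$

The bounds on $V_i$ are immediate. Proposition 2.1 gives $\Phi(V_i)\le V_i'$, and monotonicity gives $V_i'\le V_i$. For $j<i$, both arguments defining $(V_i')_{jj}$ are at most $b^2$ times those defining $(V_i)_{jj}$, so homogeneity preserves the last property. For $j=i$, it follows from $V_{i-1}'\le V_{i-1}$ and (6).

Thus $\Phi(V_n)\le b^2V_n$, and $\Phi^K(I)\le\Phi^K(V_n)\le b^{2K}\lambda^{2n}I$. This proves (5).

For the second claim, write $b=e^{-u}$. Then

$$
\log\lambda=u+\log(1-ae^{-u})-\log(1-ae^{u})
$$

is odd and analytic in $u$, with derivative $\kappa$ at zero. Hence $\log\lambda\le\kappa u+C_au^3$ for $0<u\le u_a:=\frac12\log\frac1a$. Let $L=\log(1/\vartheta)$ and $u=\min\{u_a,(L/n)^{1/3}\}$. Then

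$$
\log(b^K\lambda^n)\le-(K-\kappa n)u+C_aL .
$$

This is at most $-L$ once $K-\kappa n\ge(C_a+1)L/u$, and $L/u\le L/u_a+n^{1/3}L^{2/3}$. ∎

**Theorem 4.2.** *Let $\mathcal S\in\mathfrak R(n,a)$, $0<\vartheta<1$ and $K\ge K_a(n,\vartheta)$. Then*

$$
(1-\vartheta^2)P\le P^{(K)}\le P,\qquad (1-\vartheta^2)\|\mathcal S\|\le\|\mathcal S^K\|\le\|\mathcal S\|.
$$

*Proof.* We have $\Phi(P)=P-P_1\le P$ and $P-P^{(K)}=\Phi^K(P)$. Apply Lemma 4.1 and (2). ∎

### 4.2. From truncated to untruncated optimality

We apply this estimate only to differences of two reduced models. As a result, neither the order nor the tail of the full system enters.

**Lemma 4.3.** *Let $\mathcal S,\widehat{\mathcal S},\mathcal G$ have finite norms. Suppose that the Gramians of $\widehat{\mathcal S}-\mathcal G$ satisfy $Y_{\mathcal P}\ge(1-\vartheta^2)P$ with $0<\vartheta\le\frac12$. If $\gamma\ge1$ and $\|\mathcal P(\mathcal S-\widehat{\mathcal S})\|\le\gamma\|\mathcal P(\mathcal S-\mathcal G)\|$, then*

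$$
\|\mathcal S-\widehat{\mathcal S}\|\le\gamma(1+4\vartheta)\|\mathcal S-\mathcal G\|.
$$

*Proof.* Let $x=\|\mathcal P(\mathcal S-\mathcal G)\|$, and define $y\ge0$ by $x^2+y^2=\|\mathcal S-\mathcal G\|^2$. The system $\mathcal D=\widehat{\mathcal S}-\mathcal G$ satisfies $\|\mathcal P\mathcal D\|\le2\gamma x$. By (2),

$$
\|\mathcal D-\mathcal P\mathcal D\|^2\le\big((1-\vartheta^2)^{-2}-1\big)\|\mathcal P\mathcal D\|^2\le4\vartheta^2\|\mathcal P\mathcal D\|^2 .
$$

Therefore $\|\mathcal S-\widehat{\mathcal S}\|^2\le\gamma^2x^2+(y+4\gamma\vartheta x)^2\le\gamma^2(1+4\vartheta)^2(x^2+y^2)$. ∎

**Theorem 4.4.** *Let $0<\varepsilon\le1$, $\gamma\ge1$ and $K\ge K_a(2r,\varepsilon/4)$. Let $\mathcal S$ be any BQO system of finite norm. For all $\widehat{\mathcal S},\mathcal G\in\mathfrak R(r,a)$,*

$$
\|\mathcal S^K-\widehat{\mathcal S}^K\|\le\gamma\|\mathcal S^K-\mathcal G^K\|
\quad\Longrightarrow\quad
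\|\mathcal S-\widehat{\mathcal S}\|\le\gamma(1+\varepsilon)\|\mathcal S-\mathcal G\|.
$$

*Proof.* Combine Theorem 4.2 for $\widehat{\mathcal S}-\mathcal G\in\mathfrak R(2r,a)$ with Lemma 4.3. ∎

In particular, every global minimizer of the truncated error over $\mathfrak R(r,a)$ is $(1+\varepsilon)$-optimal in that class for the untruncated error. For fixed $a$ and $\varepsilon$, the index required is $2r\kappa+O(r^{1/3})$. Its leading term cannot be lowered.

**Theorem 4.5.** *Let $a,\delta\in(0,1)$. There is a $c>0$ such that the following holds for all sufficiently large $r$ and all $K\le(1-\delta)2r\kappa$. There are a single-input single-output bilinear system $\mathcal S$ of rate at most $a$ and models $\widehat{\mathcal S},\mathcal G\in\mathfrak R(r,a)$ with*

$$
\widehat{\mathcal S}^K=\mathcal S^K,\qquad\|\mathcal S-\widehat{\mathcal S}\|>e^{cr}\|\mathcal S-\mathcal G\|.
$$

*Consequently, no rule that selects a model from the truncated system alone is always within a factor $e^{cr}$ of the best error in $\mathfrak R(r,a)$.*

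*Proof.* Take $A=-\frac12I$ and $M_1=0$. The $i$-th kernel is then $e^{-(t_1+\dots+t_i)/2}CN_1^{i-1}B$, and the rate is the spectral radius of $N_1$. Such a system corresponds isometrically to $C(I-zN_1)^{-1}B$ in the Hardy space of the unit disc. Truncation keeps the first $K$ Taylor coefficients, which we indicate by a superscript $K$. Set

$$
\psi(z)=\frac\delta2+\Big(1-\frac\delta2\Big)\frac{z-a}{1-az},\qquad f(z)=\frac{\psi(z)^{2r-1}}{1-az}.
$$

We have $\psi(1)=1$, and $|\psi'|\le\kappa$ on the unit circle. Hence $|f(e^{i\theta})|\ge\frac14$ for $|\theta|\le1/(4r\kappa)$, which gives $\|f\|^2\ge1/(64\pi r\kappa)$.

The real Möbius map $\psi$ attains its maximal modulus on $|z|=b<1$ at $b$ or at $-b$. Since $|\psi(-1)|=1-\delta$ and $\psi'(1)=(1-\delta/2)\kappa$, we can fix $b<1$ with $|\psi(-b)|<\psi(b)<b^{(1-\delta)\kappa}$. Parseval's identity on $|z|=b$ yields

$$
\|f^K\|\le b^{-K}\max_{|z|=b}|f(z)|\le\frac{\big(\psi(b)\,b^{-(1-\delta)\kappa}\big)^{2r}}{(1-a)\psi(b)} .
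$$

Thus $\|f-f^K\|>e^{cr}\|f^K\|$ for some $c>0$ and all large $r$.

The numerator of $f$ has degree less than $2r$. The last inequality persists if we replace the denominator $(1-az)^{2r}$ by $(1-az)^r(1-a'z)^r$, with $a'<a$ close to $a$. Partial fractions then give $f=\widehat{\mathcal S}-\mathcal G$ with $\widehat{\mathcal S},\mathcal G\in\mathfrak R(r,a)$. Put $\mathcal S=\mathcal G+f^K$, realizing the polynomial $f^K$ by a nilpotent block. Then $\mathcal S-\mathcal G=f^K$ and $\widehat{\mathcal S}-\mathcal S=f-f^K$, as required.

Finally, a rule with any finite factor must reproduce the full system $\widehat{\mathcal S}$ exactly. It therefore returns $\widehat{\mathcal S}$ for the full system $\mathcal S$ as well. ∎

## 5. Compressing the global problem: Algorithm and analysis

### 5.1. A three-sweep algorithm

Fix a width $s$. We write $\operatorname{sk}(Z)=ZG/\sqrt s$, where $G$ is a standard Gaussian matrix with $s$ columns, drawn independently at each call. The columns of $\operatorname{orth}(Z)$ form an orthonormal basis of the range of $Z$.

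**Algorithm 1 (Randomized three-sweep compression).**

*Input:* $\mathcal S$, the index $K$, shifts $\sigma_1,\dots,\sigma_q$, and the width $s$.

1. Let $X^{(0)}$ be empty. For $i=1,\dots,K$, compute
$$X^{(i)}=\operatorname{Syl}_A\big(\operatorname{sk}[B\ \ N_1X^{(i-1)}\cdots N_mX^{(i-1)}]\big).$$
2. Let $\Pi_{K+1}$ be empty. For $i=K,\dots,1$, compute
$$\Pi_i=\operatorname{Syl}_{A^T}\big(\operatorname{sk}[C^T\ \ M_1X^{(K)}\cdots M_pX^{(K)}\ \ N_1^T\Pi_{i+1}\cdots N_m^T\Pi_{i+1}]\big),\qquad\Psi_i=\operatorname{sk}(\Pi_i).$$
3. Let $Z_1=B$. For $i=1,\dots,K$, compute
$$U_i=\operatorname{orth}(Z_i^T\Psi_i),\qquad X_i=\operatorname{Syl}_A(Z_iU_i),\qquad Z_{i+1}=[N_1X_i\cdots N_mX_i].$$
4. Return the system $\widetilde{\mathcal S}$ with $K$ state blocks defined as follows. Here $X=[X_1\cdots X_K]$, and $U_{i,k}$ is the $k$-th of the $m$ row blocks of $U_i$.
   - $\widetilde A$ is block diagonal with blocks $H\otimes I$.
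   - $\widetilde B$ has first block $h\otimes U_1^T$ and zeros elsewhere.
   - $\widetilde N_k$ has the blocks $h\otimes U_{i+1,k}^T$ in the positions $(i+1,i)$ and zeros elsewhere.
   - $\widetilde C=CX$ and $\widetilde M_j=X^TM_jX$.

Steps 1 and 2 have the form of the two Sylvester recursions in T-BQO-TSIA, with random reduced coefficients. The algorithm uses at most $3Kqs$ shifted solves and $O((m+p)Kqs)$ matrix–vector products with the system matrices. It needs $O((m+p)n(Kqs)^2)$ further operations. The output has order at most $Kqs$, a stable $\widetilde A$, and Volterra rate zero.

Define isometries by $J_1=I_m$ and $J_{i+1}=I_{mq}\otimes J_iU_i$, and let $V=\operatorname{diag}(I_q\otimes J_iU_i)_{i\le K}$.

**Lemma 5.1.** *We have $\widetilde{\mathcal S}=\widetilde{\mathcal P}\mathcal S$, where $\widetilde{\mathcal P}\le\mathcal P_0$ is the orthogonal projector with coordinate matrix $VV^T$.*

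*Proof.* Induction with (4) gives $Z_i=F_iJ_i$ and $X_i=R_i(I_q\otimes J_iU_i)$. Thus $X=RV$.

The $i$-th state kernel of $\widetilde{\mathcal S}$ is supported on the $i$-th state block. Denote its restriction to that block by $\widetilde\Xi_i$. Then

$$
\widetilde\Xi_1=\varphi(t_1)\otimes U_1^T,\qquad \widetilde\Xi_{i+1}=\varphi(t_{i+1})\otimes\big(U_{i+1}^T(I_m\otimes\widetilde\Xi_i)\big).
$$

By induction, $\widetilde\Xi_i=(I_q\otimes J_iU_i)^T\Xi_i$. Hence the kernels of $\widetilde{\mathcal S}$ have the coordinates $CRVV^T$ and $VV^TR^TM_jRVV^T$. ∎

### 5.2. Preservation of the errors of all reduced models

Fix $i\le K$. By (4), each block $\Theta R_l$ of $\mathbf K(\mathcal S)$ with $l\ge i$ consists of consecutive column groups

$$
\Theta D_{j_l}N_{k_l}\cdots D_{j_{i+1}}N_{k_{i+1}}D_{j_i}F_i .
$$

Stacking these groups vertically, over all $l\ge i$, gives a matrix $\Gamma_i(\mathcal S)=O_iF_i$. It depends linearly on the kernels, and

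$$
\operatorname{rank}\Gamma_i(\mathcal S)\le n,\qquad\|\Gamma_i(\mathcal S)\|_F\le\|\mathcal P_0\mathcal S\|.\tag{7}
$$

With $Q_{K+1}=0$, the matrices $Q_i=O_i^TO_i$ satisfy

$$
Q_i=\sum_jD_j^T\Big(\Theta^T\Theta+\sum_kN_k^TQ_{i+1}N_k\Big)D_j .
$$

Since $\mathbb E[\operatorname{sk}(Z)\operatorname{sk}(Z)^T\mid Z]=ZZ^T$, induction gives $\mathbb E\,X^{(K)}X^{(K)T}=RR^T$ and then $\mathbb E\,\Psi_i\Psi_i^T=Q_i$.

**Lemma 5.2.** *Let $F$ be a fixed matrix with at most $\ell$ columns and $F^TQ_iF=I$, and let $s\ge6000K\ell$. Then $\mathbb E\|\Psi_i^TF\|^2\le3$. Moreover, $F^T\Psi_i\Psi_i^TF\ge\frac12I$ with probability at least $1-2e^{-3\ell}$.*

*Proof.* Fix a unit vector $x$ and let $\xi=\|\Psi_i^TFx\|^2$. This variable depends on at most $3K$ Gaussian matrices $G_1,G_2,\dots$, listed in the order in which they are drawn. Let $\xi_t=\mathbb E[\xi\mid G_1,\dots,G_t]$, so that $\xi_0=1$.

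Left multiplication by a fixed $L$ maps a Gram matrix $ZZ^T$ to $LZZ^TL^T$. Concatenation adds Gram matrices, and $\operatorname{sk}$ preserves them in conditional expectation. Steps 1 and 2 consist of these operations only. Therefore

$$
\xi_t=c+\frac1s\sum_j\|G_t^Tz_j\|^2,\qquad \xi_{t-1}=c+\sum_j\|z_j\|^2,
$$

where $c\ge0$ and the vectors $z_j$ depend only on $G_1,\dots,G_{t-1}$. Given these matrices, $\xi_t/\xi_{t-1}$ is a convex combination of the constant $1$ and of variables distributed as $\chi_s^2/s$.

Take $\nu=50\ell$. Convexity of $z\mapsto z^{\pm\nu}$ and (1) give

$$
\mathbb E\xi^{\pm\nu}\le e^{12K\nu^2/s}\le e^{\nu/10}.
$$

By Markov's inequality, $\mathbb P(|\xi-1|>\frac14)\le2e^{\nu/10}(4/5)^\nu\le2e^{-6\ell}$. A union bound over the net of Section 2 proves the second claim. The same net gives $\mathbb E\|\Psi_i^TF\|^2\le2(9^\ell e^{\nu/10})^{1/\nu}\le3$. ∎

**Theorem 5.3.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal S$ be any BQO system, $0<\varepsilon\le1$ and $s\ge c_0K^2r/\varepsilon^2$. Put $d=\|\mathcal P_0\mathcal S-\widetilde{\mathcal S}\|$. With probability at least $9/10$,*

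$$
\frac{d^2+\|\widetilde{\mathcal S}-\mathcal P\mathcal G\|^2}{1+\varepsilon}
\le\|\mathcal P_0\mathcal S-\mathcal P\mathcal G\|^2
\le(1+\varepsilon)\big(d^2+\|\widetilde{\mathcal S}-\mathcal P\mathcal G\|^2\big)\tag{8}
$$

*holds simultaneously for all $\mathcal P\in\{\mathcal P_0,\mathcal P_K,I\}$ and all BQO systems $\mathcal G$ of order at most $r$ with $\|\mathcal P\mathcal G\|<\infty$.*

*Proof.* Let $e_*$ be the infimum of $\|\mathcal P_0(\mathcal S-\mathcal G)\|$ over all $\mathcal G$ of order at most $r$. Set $\ell=\lceil10080Kr/\varepsilon^2\rceil$, and choose $c_0$ so that $s\ge6000K\ell$.

*Step 1: the discarded directions.* Complete $U_i$ to an orthogonal matrix $[U_i\ U_i^\perp]$, and let $E_i=J_iU_i^\perp$. By the definition of $U_i$,

$$
\Psi_i^TF_iE_i=\Psi_i^TZ_iU_i^\perp=0.\tag{9}
$$

Induction on $l$ shows that $I-J_lU_lU_l^TJ_l^T=\sum_{i\le l}I_{(mq)^{l-i}}\otimes E_iE_i^T$. The stacking operation $\Gamma_i$ applies to any matrices $\mathbf K,\mathbf K'$ of the shape of $\mathbf K(\mathcal S)$, and we obtain

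$$
\big\langle\mathbf K(I-VV^T),\mathbf K'(I-VV^T)\big\rangle_F=\sum_{i=1}^K\big\langle\Gamma_i(\mathbf K)E_i,\Gamma_i(\mathbf K')E_i\big\rangle_F.\tag{10}
$$

*Step 2: the discarded parts have small spectral norm.* Fix $i$. Let $\mu_1\ge\mu_2\ge\cdots$ be the positive singular values of $\Gamma_i(\mathcal S)$, padded with zeros, and let $v_j$ be the corresponding right singular vectors. By (7) and the Eckart–Young theorem, $\sum_{j>r}\mu_j^2\le e_*^2$. Split the indices into consecutive blocks of size $\ell$, numbered $b=0,1,\dots$. Since $\ell\ge2r$, each block contains at least $\ell/2$ indices larger than $r$. Hence

$$
\sum_{b\ge1}\mu_{b\ell+1}^2\le2e_*^2/\ell .
$$

The vectors $F_iv_j/\mu_j$ with $\mu_j>0$ are deterministic and $Q_i$-orthonormal. Let $L_b$ have the columns $\Psi_i^TF_iv_j/\mu_j$ from block $b$, and let $\Sigma_b$ be the diagonal matrix of the corresponding $\mu_j$. Almost surely, $\Psi_i^TF_i$ vanishes on the null space of $\Gamma_i(\mathcal S)$, because $\mathbb E\Psi_i\Psi_i^T=Q_i$.

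Let $w$ be a unit vector in the range of $E_i$, and let $w_b$ collect the numbers $v_j^Tw$ from block $b$. Then (9) gives $\sum_bL_b\Sigma_bw_b=0$. If $L_0^TL_0\ge\frac12I$, the Cauchy–Schwarz inequality yields

$$
\|\Gamma_i(\mathcal S)w\|^2\le\|\Sigma_0w_0\|^2+\mu_{\ell+1}^2\le2\sum_{b\ge1}\|L_b\|^2\mu_{b\ell+1}^2+\mu_{\ell+1}^2 .
$$

The last expression does not depend on $w$, and by Lemma 5.2 its expectation is at most $14e_*^2/\ell$. The condition on $L_0$ holds for all $i$, except with probability $2Ke^{-3\ell}\le1/20$. Applying Markov's inequality to the sum over $i$, we find that with probability at least $9/10$,

$$
\sum_{i=1}^K\|\Gamma_i(\mathcal S)E_i\|^2\le\frac{280Ke_*^2}{\ell}\le\frac{\varepsilon^2e_*^2}{36r}.\tag{11}
$$

*Step 3: the cross term.* Assume (11). Put $x=\|\mathcal P_0\mathcal S-\mathcal P\mathcal G\|\ge e_*$ and $y=\|\widetilde{\mathcal S}-\mathcal P\mathcal G\|$. By Lemma 5.1,

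$$
x^2=d^2+y^2-2\chi,\qquad \chi=\langle\mathcal P_0\mathcal S-\widetilde{\mathcal S},\mathcal P_0\mathcal G\rangle .
$$

For symmetric matrices $S,S'$ and $E=VV^T$, we have

$$
\langle S-ESE,S'\rangle_F=\langle S(I-E),(I+E)S'(I-E)\rangle_F .
$$

Hence $\chi=\langle\mathbf K(\mathcal S)(I-E),\Delta\mathbf K(\mathcal G)(I-E)\rangle_F$ with $\Delta=\operatorname{diag}(I_p,I+E,\dots,I+E)$. Here $\|\Delta\|\le2$, and $\Gamma_i(\Delta\mathbf K(\mathcal G))=(I\otimes\Delta)\Gamma_i(\mathcal G)$ has rank at most $r$. Thus (10) gives

$$
|\chi|\le2\sqrt r\sum_i\|\Gamma_i(\mathcal S)E_i\|\,\|\Gamma_i(\mathcal G)E_i\|_F .
$$

Since $\mathbf K(\widetilde{\mathcal S})(I-E)=0$, a second use of (10) gives

$$
\sum_i\|\Gamma_i(\mathcal G)E_i\|_F^2=\big\|(\mathbf K(\mathcal G)-\mathbf K(\widetilde{\mathcal S}))(I-E)\big\|_F^2\le y^2 .
$$

By (11) and the Cauchy–Schwarz inequality, $|\chi|\le\frac\varepsilon3xy$. Therefore $|x^2-d^2-y^2|\le\frac\varepsilon3(x^2+d^2+y^2)$. This implies (8), because $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon$. ∎

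The constant $d$ does not depend on the reduced model. For $\gamma\ge1$ and any two models $\widehat{\mathcal S},\mathcal G$ covered by Theorem 5.3, inequality (8) thus gives

$$
\|\widetilde{\mathcal S}-\mathcal P\widehat{\mathcal S}\|\le\gamma\|\widetilde{\mathcal S}-\mathcal P\mathcal G\|
\ \Longrightarrow\
\|\mathcal P_0\mathcal S-\mathcal P\widehat{\mathcal S}\|\le\gamma(1+\varepsilon)\|\mathcal P_0\mathcal S-\mathcal P\mathcal G\|.\tag{12}
$$

### 5.3. The number of shifted solves

For a compact subset $\Omega$ of the open left half-plane, let $\mathfrak R(r,a,\Omega)$ consist of the models in $\mathfrak R(r,a)$ whose state matrix has its spectrum in $\Omega$.

**Theorem 5.4.** *Fix $a\in(0,1)$, such a set $\Omega$, and a shift $\sigma>0$. For every $r$ and $0<\varepsilon\le1$, one can choose $K$, $q$ and $s$, with all shifts equal to $\sigma$, so that Algorithm 1 uses*

$$
O\big(r\,\varepsilon^{-2}(r+\log(1/\varepsilon))^4\big)
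$$

*shifted solves and has the following property. For every BQO system $\mathcal S$ of finite norm, with probability at least $9/10$, all $\widehat{\mathcal S},\mathcal G\in\mathfrak R(r,a,\Omega)$ and all $\gamma\ge1$ satisfy*

$$
\|\mathcal P_0(\widetilde{\mathcal S}-\widehat{\mathcal S})\|\le\gamma\|\mathcal P_0(\widetilde{\mathcal S}-\mathcal G)\|
\quad\Longrightarrow\quad
\|\mathcal S-\widehat{\mathcal S}\|\le\gamma(1+\varepsilon)\|\mathcal S-\mathcal G\|.
$$

*The implied constant depends only on $a$, $\Omega$ and $\sigma$.*

*Proof.* Let $\vartheta=\varepsilon/12$. In this paragraph, all matrices refer to the system $\widehat{\mathcal S}-\mathcal G$, which has order at most $2r$. Theorem 4.2 gives $P^{(K)}\ge(1-\vartheta^2/2)P$ for some $K=O(r+\log(1/\varepsilon))$. The Cayley factor $T_1$ has spectral radius at most

$$
a'=\max\Big\{\frac12,\ \max_{z\in\Omega}\Big|\frac{z+\sigma}{z-\sigma}\Big|\Big\}<1 .
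$$

It also satisfies $T_1\Lambda(W)T_1^T\le\Lambda(W)$ for every $W\ge0$. Lemma 4.1, applied to $X\mapsto T_1XT_1^T$, therefore gives

$$
T\Lambda(W)T^T\le\frac{\vartheta^2}{2K}\Lambda(W)
$$

for some $q=O(r+\log(K/\varepsilon))=O(r+\log(1/\varepsilon))$. By (3), (4) and induction, $R_iR_i^T\ge(1-\frac{\vartheta^2}{2K})^iP_i$. Consequently, $Y_{\mathcal P_0}\ge(1-\vartheta^2)P$. The choices of $K$ and $q$ do not depend on the two models.

Now apply (12) with $\mathcal P=\mathcal P_0$ and accuracy $\varepsilon/3$, followed by Lemma 4.3. The resulting factor is $\gamma(1+\varepsilon/3)^2\le\gamma(1+\varepsilon)$. The number of solves is $3Kqs=O(qK^3r/\varepsilon^2)$. ∎

The objective $\|\mathcal P_0(\widetilde{\mathcal S}-\mathcal G)\|$ can be evaluated from (2)–(4) by a recursion on Gram matrices of size at most $Kqs+r$. Minimizing it requires no further access to $\mathcal S$.

If an additive error is acceptable, the constraints on the reduced models can be dropped, and the number of solves becomes linear in $r$.

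**Corollary 5.5.** *Let $\mathcal P\in\{\mathcal P_K,I\}$, and suppose that $\eta=\|\mathcal P\mathcal S-\mathcal P_0\mathcal S\|$ is finite. Let $e_r$ be the infimum of $\|\mathcal P(\mathcal S-\mathcal G)\|$ over all BQO systems of order at most $r$. For $0<\varepsilon\le1$, Algorithm 1 with $O(qK^3r/\varepsilon^2)$ shifted solves achieves the following with probability at least $9/10$.*

1. *$\|\mathcal P\mathcal S-\widetilde{\mathcal S}\|^2\le(1+\varepsilon)e_r^2+\eta^2$.*
2. *If $\widehat{\mathcal S}$ minimizes $\|\mathcal P(\widetilde{\mathcal S}-\widehat{\mathcal S})\|$ over the models of order at most $r$ up to a factor $\gamma\ge1$, then $\|\mathcal P(\mathcal S-\widehat{\mathcal S})\|\le\gamma\big((1+\varepsilon)e_r+3\eta\big)$.*

*If, in addition, $\rho=\beta^2\|\mathcal N\|^2/(2\alpha)<1$, $\rho^K\le\tau^2$ and $\|T\|\le\tau$, then*

$$
\eta^2\le\frac{2\tau^2\|P\|}{(1-\rho)^2}\Big(\|C\|_F^2+2\|P\|\sum_j\|M_j\|_F^2\Big).
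$$

*Proof.* We have $\|\mathcal P\mathcal S-\widetilde{\mathcal S}\|^2=\eta^2+d^2$, and (8) with $\mathcal P_0$ gives $d^2\le(1+\varepsilon)e_r^2$. This proves the first claim. The second follows from (12) and two uses of the triangle inequality.

For the last claim, let $Y_i=R_iR_i^T\le P_i$, $Y_0=P_0=0$ and $Y=RR^T$. By (3) and (4),

$$
\|P_i-Y_i\|\le\rho\|P_{i-1}-Y_{i-1}\|+\tau^2\rho^{i-1}\|P_1\|.
$$

Thus $\|P_i-Y_i\|\le i\tau^2\rho^{i-1}\|P_1\|$. Adding the terms with $i>K$ gives $\|P-Y\|\le2\tau^2\|P\|/(1-\rho)^2$. Finally, (2) yields

$$
\eta^2\le\operatorname{tr}\Big((P-Y)\Big(C^TC+\sum_jM_j(P+Y)M_j\Big)\Big),
$$

and the bound follows from $Y\le P$. ∎

For example, let $A$ be symmetric, $\rho<1$ and $\tau\le\frac12$. One cycle of shifts with ratio $2$ covering the spectrum of $-A$ reduces $\|T\|$ by a factor of at least $3$. The number of solves is then

$$
O\big(r\,\varepsilon^{-2}(1-\rho)^{-3}\log(2\operatorname{cond}A)\log^4(1/\tau)\big).
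$$

We close by showing that randomization is necessary for methods that use the matrices $M_j$ only through products, as T-BQO-TSIA does.

**Proposition 5.6.** *Let $n=2^r-1$, $m=2$, $p=1$ and $\gamma\ge1$. Suppose that a deterministic method accesses $M_1$ only through matrix–vector products, and that its $\mathcal H_2$ error is always at most $\gamma$ times the best error at order $r$. Then it needs at least $n/(8\gamma^2)$ products on some system of order $n$.*

*Proof.* Index the states by the words $w$ over $\{1,2\}$ of length less than $r$. Let $A=-\frac12I$, $B=[e_\emptyset\ 0]$, $C=0$ and $N_ke_w=e_{kw}$, where words of length $r$ give zero. Then $P=I$ and $\|\mathcal S\|=\|M_1\|_F$. For $M_1=e_we_w^T$, the states indexed by the suffixes of $w$ give a realization of order at most $r$.

For $M_1=0$, the method must return the zero system. Suppose that it uses $t$ products; we may assume $t\le n/2$. Some $e_w$ has squared projection at most $t/n$ onto the span of the query vectors. Let $v$ be the component of $e_w$ orthogonal to this span.

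For $M_1=vv^T$, all answers are unchanged, so the method has error $\|v\|^2\ge\frac12$. The best error at order $r$ is at most

$$
\|vv^T-e_we_w^T\|_F=(1-\|v\|^4)^{1/2}\le\sqrt{2t/n}.
$$

Hence $\frac12\le\gamma\sqrt{2t/n}$. ∎

On these systems, $K=r$, $q=1$ and $\sigma_1=\frac12$ give $\eta=0$ in Corollary 5.5. Algorithm 1 therefore needs only $O(\varepsilon^{-2}\log^4n)$ products.

## 6. Conclusion

For reduced models of order $r$ and Volterra rate at most $a$, truncated $\mathcal H_2$ optimization becomes reliable at the index $2r\frac{1+a}{1-a}$, to leading order, for every full system of finite norm. Below a fixed fraction of this index, it can fail by an exponential factor. When the reduced poles also lie in a fixed compact region, three randomized sweeps of standard Sylvester equations capture, with probability $9/10$, everything that the global problem needs from the full system. The number of solves does not depend on that system.

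These results assume exact arithmetic. The constants have not been optimized, and we report no numerical experiments. Algorithm 1 returns an explicit stable model, but reaching order exactly $r$ still requires a nonconvex optimization, now of a size independent of $n$.
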